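# Asymptotic optimality of a local algorithm for $z$-matchings under a Schwarzian condition on the degree law

Claude

*Autonomous unpublished manuscript*

## Abstract

A $z$-matching of a bipartite graph uses each vertex of one side at most once and each vertex of the other side at most $z$ times. A linear-time local algorithm for this problem alternates generalized leaf removal with random greedy steps. Its mean-field theory assumes that the leaf-removal core can be matched up to the capacity of its smaller side. We analyse the whole algorithm on random graphs with prescribed degrees and capacities. If the cavity function of each side has non-positive Schwarzian derivative, then the algorithm with random-edge steps is asymptotically optimal, and the assumption on the core holds. Every log-concave degree law meets this condition for every $z$. The same conclusions hold with minimum-degree steps if the unit-capacity side is also log-concave. If, in addition, the degrees have an exponential moment and the capacities of the two sides of the core differ by a linear amount, then the number of lost edges is bounded in probability. Finally, among laws with smooth cavity functions, the class defined by the condition cannot be enlarged while remaining closed under random matching and deletion of half-edges.

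## I. Introduction

The Karp–Sipser algorithm matches a leaf to its neighbour whenever it can, and matches a random edge otherwise [1]. Leaf removal never makes a mistake, so the difficulty lies in the core that it leaves behind. On Erdős–Rényi graphs with a core of linear size, the algorithm leaves only $n^{1/5+o(1)}$ core vertices unmatched [2]. Bohman and Frieze proved that it finds an almost perfect matching under a log-concavity condition on the degree sequence [3]. Balister and Gerke extended that work to bipartite graphs with given degrees [4], and Bal and Bennett announced a weaker sufficient condition [5]. Unbalanced bipartite graphs with Poisson degrees on one or both sides are treated in [6, 7]. In all these works every vertex has capacity one.

With general capacities, the limiting size of an optimal solution is known from local weak convergence [8–10]. That method does not analyse the greedy algorithm, and it shows that a core need not have an almost perfect matching [8]. Greedy algorithms with specially designed selection rules have been proved to work for orientations [11, 12] and for $k$-factors [13] of graphs with Poisson-type degrees. For orientations of random hypergraphs, that is, for cuckoo hashing, Dietzfelbinger et al. gave experimental evidence that one such rule reaches the load threshold [14]. The linear-time algorithm of Khosla and Anand instead relocates keys that it has already placed [15].

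Zhao [16] proposed a local algorithm for $z$-matchings. It combines greedy leaf removal on bipartite graphs (GLRB) with random steps at vertices of minimum degree. He derived a mean-field theory of the first core and estimated the optimum by assuming that one side of this core can be fully matched. Here we analyse the algorithm to its end, and obtain four results.

1. We call a degree–capacity law *admissible* if its cavity function has non-positive Schwarzian derivative. For admissible laws, Zhao's assumption holds and the algorithm with random-edge steps is asymptotically optimal (Theorem 1). Constant capacity with a log-concave excess degree law is admissible, and so are some power laws. With a second moment of the degrees, optimality extends to non-bipartite graphs.
2. Zhao's minimum-degree rule is asymptotically optimal if the unit-capacity side is log-concave and the other side is admissible (Theorem 1).
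3. In both bipartite cases, if the degrees have an exponential moment and the core is linearly unbalanced, the loss is bounded in probability (Theorem 2). For cuckoo hashing with $k\ge2$ choices and bucket size $z$, $(k,z)\ne(2,1)$, the algorithm therefore places all but a bounded number of keys without any relocation. This holds at every load below the threshold, except possibly the load at which the core appears.
4. Every smooth inadmissible law has a residual law which, paired with a suitable admissible law, makes both the assumption and the random-edge algorithm fail by a linear amount (Theorem 3).

For unit capacities and random-edge steps, Theorem 1 overlaps with [3–7], and we claim no priority there.

The proofs rest on one mechanism. Removing random edges restricts the cavity function to a subinterval, and this preserves admissibility. Admissibility in turn forces any macroscopic avalanche of leaf removal to consume the whole graph while wasting capacity on one side only. The inequality behind this has the form of the Moore–Shannon inequality [17], and it is the cross-ratio expansion familiar from maps of negative Schwarzian derivative [18]. Our labelling of half-edges is in the spirit of Kim's cut-off line [19]. The last step of Theorem 2 adapts the count of small stopping sets from coding theory [20].

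Section II defines the algorithm and the ensembles. Section III solves the limit dynamics. Section IV states and proves the theorems, and Section V concludes. Three appendices contain auxiliary proofs.

## II. Model

Consider a bipartite graph with $m$ edges, out-vertices $V_+$ and in-vertices $V_-$. A vertex $i$ has degree $k_i\ge1$ and capacity $1\le z_i\le k_i$; a larger capacity is replaced by $k_i$. A *matching* is an edge set with at most $z_i$ edges at each $i$, and $\nu$ is the maximum size of a matching. The $z$-matching problem has capacity $1$ on $V_+$ and $z$ on $V_-$.

During the algorithm a vertex has a *type* $(a,b)$, where $a$ is its remaining capacity and $a+b$ is its remaining degree. A vertex of positive degree is *saturated* if $a=0$, a *leaf* if $b=0$, and *undecided* otherwise. *Matching* an edge removes it and lowers $a$ at both ends. *Deleting* an edge removes it and lowers $b$ at each end, except at a leaf, where it lowers $a$. The last event is a *waste* on the side of that leaf.

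GLRB deletes an edge at a saturated vertex if there is one, and otherwise matches an edge at a leaf. It stops at a *core*, in which every vertex of positive degree is undecided. If the core has edges, the algorithm makes one *greedy step* and resumes GLRB. We consider two kinds of greedy step:

- **(E)** Match a uniformly random edge.
- **(D)** When all out-capacities are $1$, take an out-vertex of minimum positive degree and match a uniformly random edge at it. Ties are broken by label or at random.

Rule (D) gives the algorithm of [16]. Both versions run in time $O(m)$.

**Lemma 1.** *GLRB preserves the number of matched edges plus the value of $\nu$ for the remaining graph. The core that it reaches, including the types, does not depend on the order of its steps.*

The proof is in Appendix A. It allows us to choose a convenient order without changing the law of the output size $M$.

Let $W$ be the number of edges matched before the first greedy step. Let $A_\sigma$ be the total capacity of side $\sigma\in\{+,-\}$ of the core at that moment, and let $\Omega_\sigma$ be the number of later wastes on side $\sigma$. Each unit of $A_\sigma$ is eventually used or wasted, so $M=W+A_\sigma-\Omega_\sigma$. Hence
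$$M\le\nu\le W+\min\{A_+,A_-\}=M+\min\{\Omega_+,\Omega_-\}.\tag{1}$$
The assumption behind Eq. (10) of [16] is that the second inequality is asymptotically an equality.

Our random graph is the configuration model, in which the $m$ half-edges of $V_+$ are paired uniformly with those of $V_-$. As $m\to\infty$, we assume that the fraction of half-edges on side $\sigma$ belonging to vertices of type $(a,b)$ converges to a probability law $Q_\sigma(a,b)$. If $\sum_i k_i^2=O(m)$, the graph is simple with probability bounded away from zero [21], and our results transfer to uniform simple graphs. We write w.h.p. for "with probability tending to one".

## III. Theory

### A. The Schwarzian condition

For $a,b\ge1$, let $B_{a,b}(u)=\mathbb P(\mathrm{Bin}(a+b-1,u)\ge a)$. This is the distribution function of the $a$-th smallest of $a+b-1$ independent uniform variables. The *cavity function* of a law $Q$ and its density are
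$$F(u)=\sum_{a,b\ge1}Q(a,b)B_{a,b}(u),\qquad f(u)=\sum_{a,b\ge1}Q(a,b)B_{a,b}'(u).\tag{2}$$
We write $\bar F=1-F$. For $z$-matchings, the first two cavity equations of [16] read $\alpha^+=\bar F_+(\bar F_-(\alpha^+))$.

**Definition.** The law $Q$, or any positive multiple of $F$, is *admissible* if $f\equiv0$, or if $f$ is finite and $f^{-1/2}$ is convex on $(0,1)$.

For smooth $F$, this says that the Schwarzian derivative $SF=(\log f)''-\frac12((\log f)')^2$ is non-positive, because $(f^{-1/2})''=-\frac12f^{-1/2}SF$.

Log-concave sequences are understood to have no internal zeros. The next statement is proved in Appendix C.

**Proposition 1.** *The following laws are admissible.*

1. *Constant capacity $z\ge1$, with $(Q(z,k-z))_{k>z}$ log-concave. This includes regular, binomial, Poisson and negative binomial degrees.*
2. *Poisson degrees with independent capacities that have a log-concave law.*
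3. *Constant capacity $z\ge2$, with the power-law degrees of the static model of exponent $\gamma\ge3$. These degrees are mixed Poisson, with a mean whose density is proportional to $w^{-\gamma}$ on $[w_0,\infty)$.*

We next describe the effect of removing random half-edges. Suppose that there are $n_{a,b}$ undecided vertices of type $(a,b)$, and put $H=\sum(a+b)n_{a,b}B_{a,b}$. Fix $0\le p<r\le1$ and let $L=r-p$. Give the half-edges independent uniform labels in $[0,1]$. Match those below $p$, delete those above $r$, and keep the vertices that remain undecided. The expected counts become
$$\tilde n_{a,b}=\sum_{l,l'\ge0}n_{a+l,b+l'}\frac{(a+b+l+l')!}{(a+b)!\,l!\,l'!}\,p^l(1-r)^{l'}L^{a+b}.\tag{3}$$
We call this the $[p,r]$-*residual*. Normalizing its half-edge counts gives a *residual law*.

A half-edge at a vertex of type $(a,b)$ is kept exactly when its own label and the $a$-th smallest of the other labels both lie in $(p,r)$. After rescaling $(p,r)$ to $(0,1)$, that order statistic is the corresponding one for the reduced vertex. Therefore
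$$\tilde H(v)=L\,[H(p+Lv)-H(p)].\tag{4}$$
In particular, residuals of admissible laws are admissible.

Write $\operatorname{logit}u=\log(u/(1-u))$.

**Lemma 2.** *Let $G_\pm$ be distribution functions on $[0,1]$ with positive densities $g_\pm$ such that $g_\pm^{-1/2}$ are convex. Put $T=\bar G_+\circ\bar G_-$. Then $\operatorname{logit}T(u)-\operatorname{logit}u$ is non-decreasing on $(0,1)$.*

*Proof.* Let $G$ be either function and fix $u\in(0,1)$. Take an affine $\ell\le g^{-1/2}$ with equality at $u$. If $\ell(0)>0$, then $G(u)\le\int_0^u\ell^{-2}=u/(\ell(0)\ell(u))$. Thus $1/G(u)\ge\ell(0)\ell(u)/u$, and this is trivial if $\ell(0)\le0$. Likewise $1/\bar G(u)\ge\ell(1)\ell(u)/(1-u)$. Adding the two bounds gives
$$\frac1{G(u)\bar G(u)}\ge\frac{\ell(u)^2}{u(1-u)}=\frac1{g(u)\,u(1-u)}.$$
So $G$ has slope at least $1$ in logit coordinates. Since $\operatorname{logit}\bar G=-\operatorname{logit}G$, the same is true of $T$. ∎

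### B. Limit equations and their solution

We reveal the pairing as the algorithm runs. Each step chooses a half-edge using the history so far, exposes its partner and removes the edge. The partner is uniform among the remaining half-edges of the other side. We say that this side receives a *random match* or a *random deletion*. In a step (E) the chosen half-edge is also uniform, so both sides receive a random match.

There are exactly $m$ steps. After $tm$ of them, put $h=1-t$ and record the following numbers, each divided by $m$:

- $n^\sigma_{a,b}$, the undecided vertices of each type;
- $\Lambda_\sigma$, the half-edges at leaves;
- $x_\sigma$, $y_\sigma$ and $\omega_\sigma$, the random matches, random deletions and wastes so far;
- $s$, the greedy steps so far, and $s_k$, the steps (D) made at degree $k$.

Let $t_*$ be the time of the first greedy step, or $1$ if there is none. Put $H^\sigma_t=\sum(a+b)n^\sigma_{a,b}(t)B_{a,b}$ and
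$$\mu_\sigma=\frac1h\sum_bb(b+1)n^\sigma_{1,b}=\frac{(H_t^\sigma)'(0)}h,\qquad\lambda_\sigma=\frac1h\sum_aa(a+1)n^\sigma_{a,1}=\frac{(H_t^\sigma)'(1)}h.$$
Thus a random match puts on average $\mu_\sigma$ half-edges at a newly saturated vertex, and a random deletion puts on average $\lambda_\sigma$ half-edges at a new leaf. These means may be infinite, and we use $0\cdot\infty=0$.

**Lemma 3.** *Every subsequence has a further subsequence along which, under a suitable coupling, $t_*$ and the listed processes converge almost surely, the processes uniformly. The limits, which may be random, are continuous, and all except possibly $\Lambda_\pm$ are Lipschitz. They satisfy $h=\Lambda_\sigma+H_t^\sigma(1)$ and $\Lambda_\pm(t_*)=0$. The function $s$ is constant on every interval where $\Lambda_++\Lambda_->0$. Under (E), for almost every $t$,*
$$h\dot n^\sigma_{a,b}=\dot x_\sigma\big[(a+b+1)n^\sigma_{a+1,b}-(a+b)n^\sigma_{a,b}\big]+\dot y_\sigma\big[(a+b+1)n^\sigma_{a,b+1}-(a+b)n^\sigma_{a,b}\big],\tag{5}$$
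$$\dot y_{-\sigma}=\mu_\sigma\dot x_\sigma,\qquad\dot\omega_\sigma=\dot y_\sigma\Lambda_\sigma/h,\tag{6}$$
$$\dot x_++\dot x_-+\dot y_++\dot y_-=1+\dot s.\tag{7}$$
*Under (D), the right side of (7) is $1$. Moreover, for $\sigma=+$, one subtracts $h\dot s_{b+1}$ from the right side of (5) when $a=1$, and adds $\sum_k(k-1)\dot s_k$ to the formula for $\dot y_-$.*

The proof is in Appendix B. We call such a limit a *limit path*. Since degrees only decrease, there are $\epsilon_K\to0$ with
$$\sum_{a+b>K}(a+b)n^\sigma_{a,b}(t)\le\epsilon_K\quad\text{for all }t.\tag{8}$$

A time interval is *free* for side $\sigma$ if the rule is (E), or $\sigma=-$, or $s$ is constant on it. On a free interval the extra terms for (D) are absent.

**Lemma 4.** *On a free interval starting at $t_0$, define $p_\sigma$, $r_\sigma$ and $L_\sigma=r_\sigma-p_\sigma$ by*
$$p_\sigma(t_0)=0,\quad r_\sigma(t_0)=1,\quad\dot p_\sigma=L_\sigma\dot x_\sigma/h,\quad\dot r_\sigma=-L_\sigma\dot y_\sigma/h.$$
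*For $t<1$ in this interval, $L_\sigma>0$ and $n^\sigma(t)$ is the $[p_\sigma,r_\sigma]$-residual of $n^\sigma(t_0)$. Moreover,*
$$\dot y_{-\sigma}=L_\sigma\frac d{dt}H^\sigma_{t_0}(p_\sigma).\tag{9}$$

*Proof.* We omit $\sigma$. Positivity of $L$ follows from $\dot L=-L(\dot x+\dot y)/h$. Differentiating (3) for one initial type, and then summing the integrated equations, shows that $\tilde n$ solves (5). It also satisfies (8).

Put $D_K=\sum_{a+b\le K}|n_{a,b}-\tilde n_{a,b}|$. In (5), each gain term with source of degree at most $K$ is offset by a loss term of that source. Hence
$$h\dot D_K\le(\dot x+\dot y)(K+1)\sum_{a+b=K+1}|n_{a,b}-\tilde n_{a,b}|\le4\epsilon_K.$$
Letting $K\to\infty$ gives $n=\tilde n$. Finally, (4) gives $h\mu=L^2H_{t_0}'(p)$, and (9) follows from (6). ∎

So under (E), both functions $H_t^\pm$ stay admissible if $Q_\pm$ are admissible. Under (D) this argument covers the in-side. The out-side is covered by the next lemma, proved in Appendix C, together with Proposition 1.

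**Lemma 5.** *Under (D), if $(Q_+(1,k-1))_{k\ge2}$ is log-concave, then so is $(k\,n^+_{1,k-1}(t))_{k\ge2}$ for every $t<1$.*

### C. Avalanches

An *avalanche* is a component $(t_0,t_1)$ of $\{t\in(t_*,1):\Lambda_+(t)+\Lambda_-(t)>0\}$. It is free for both sides, and $\Lambda_\pm(t_0)=0$. Put $h_0=1-t_0$. Then $G_\sigma=H_{t_0}^\sigma/h_0$ is a strictly increasing distribution function on $[0,1]$. Let $T=\bar G_+\circ\bar G_-$, and define $p_\pm,r_\pm$ by Lemma 4, starting from $t_0$.

**Lemma 6.** *For $t\in[t_0,t_1]$ with $t<1$,*
$$h=h_0L_+L_-,\qquad r_+=\bar G_-(p_-),\qquad r_-=\bar G_+(p_+),\tag{10}$$
$$\Lambda_+=h_0L_+\,[T(p_-)-p_-],\qquad\Lambda_-=h_0L_-\,[\bar G_-(r_-)-p_+].\tag{11}$$
*In particular, $\Lambda_-$ has the sign of $r_--T(r_-)$.*

*Proof.* Since $\dot s=0$, (7) gives $\frac d{dt}\log(L_+L_-)=-1/h$, which proves the first identity. Hence $\dot y_+=-h_0L_-\dot r_+$. On the other hand, (9) gives $\dot y_+=h_0L_-\frac d{dt}G_-(p_-)$. This proves the second identity, and the third is symmetric. By (4),
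$$\Lambda_+=h-h_0L_+[G_+(r_+)-G_+(p_+)]=h_0L_+[\bar G_+(r_+)-p_-].$$
This and its mirror image give (11). For the last claim, apply the decreasing function $\bar G_+$ to the two terms in the formula for $\Lambda_-$. ∎

**Proposition 2.** *If $G_\pm$ are admissible, then $t_1=1$ and one of $\Lambda_\pm$ vanishes throughout the avalanche. If it is $\Lambda_+$, then $p_-\equiv0$ and $r_+\equiv1$.*

*Proof.* By symmetry, suppose that $\Lambda_-(t)>0$ for some $t\in(t_0,t_1)$. Then $T(r_-(t))<r_-(t)$. By Lemma 2,
$$T(u)<u\quad\text{for all }u\in(0,r_-(t)].$$
The intervals $[p_-,r_-]$ are nested, so $p_-(t')<r_-(t)$ for every $t'$ in the avalanche. But $\Lambda_+\ge0$ gives $T(p_-(t'))\ge p_-(t')$. Hence $p_-\equiv0$, and so $r_+\equiv1$ and $\Lambda_+\equiv0$.

If $t_1<1$, then $0<r_-(t_1)\le r_-(t)$, which gives $\Lambda_-(t_1)>0$. This contradicts the definition of $t_1$. ∎

## IV. Results

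### A. Asymptotic optimality

**Theorem 1.**

*(a) If $Q_+$ and $Q_-$ are admissible, then under (E),*
$$M=W+\min\{A_+,A_-\}-o_{\mathbb P}(m)=\nu-o_{\mathbb P}(m).$$

*(b) The same holds under (D) if all out-capacities are $1$, the sequence $(Q_+(1,k-1))_{k\ge2}$ is log-concave, and $Q_-$ is admissible.*

*(c) Consider a uniform simple graph, not required to be bipartite, with given degrees and capacities. Suppose that $\sum_ik_i^2=O(m)$ and that the half-edge type law converges to an admissible law. Let $A$ be the total capacity of the first core. Then under (E), $M=W+A/2-o_{\mathbb P}(m)=\nu-o_{\mathbb P}(m)$.*

*Proof.* In cases (a) and (b), Section III B shows that $H^\pm_t$ are admissible at all times $t<1$ on any limit path. By Proposition 2 there is at most one avalanche, and some $\Lambda_\sigma$ vanishes on all of $[t_*,1)$. By (6), $\omega_\sigma(1)=\omega_\sigma(t_*)$. This holds for every subsequential limit, so $\min\{\Omega_+,\Omega_-\}=o_{\mathbb P}(m)$. Now apply (1).

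For (c), use the non-bipartite configuration model, which is simple with probability bounded away from zero [21]. Delete any loop when it is exposed. There are $O_{\mathbb P}(1)$ loops, so they do not affect limit paths. Divide $s$ by $m$ and the other counts by $2m$, and use the same counts for both signs $\sigma$. The proof of Lemma 3 then gives (5)–(7) unchanged.

Since $\Lambda_+=\Lambda_-$, Proposition 2 excludes avalanches altogether. The number $\Omega$ of wastes after $t_*$ is therefore $o_{\mathbb P}(m)$. On a simple graph, $M=W+(A-\Omega)/2\le\nu\le W+A/2$. ∎

By Proposition 1, part (b) covers Zhao's algorithm on his diluted regular and Poisson ensembles, for every $z$, every size ratio and every mean degree. It also covers Poisson out-degrees with static-model in-degrees, when $\gamma\ge3$ and $z\ge2$.

To identify the limit, we use the formula of Lelarge [9]; see also [10, Theorem 1]. For arbitrary $Q_\pm$ it states that, in probability,
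$$\frac\nu m\to\min_{u\in[0,1]}\Psi(u),\qquad\Psi(u)=\int_0^{\bar F_-(u)}\bar F_+(v)\,dv+\int_0^uv\,dF_-(v).\tag{12}$$
In those papers the two terms appear in another form. They are the limits of
$$\frac1m\sum_{i\in V_+}\mathbb E\min\{z_i,\mathrm{Bin}(k_i,\bar F_-(u))\}\quad\text{and}\quad\frac1m\sum_{i\in V_-}z_i\,\mathbb P(\mathrm{Bin}(k_i,u)>z_i),$$
as one checks by differentiating. With $U=\bar F_+\circ\bar F_-$, we have $d\Psi=(u-U(u))\,dF_-$, so the minimum is attained at a fixed point of $U$.

**Corollary 1.** *In cases (a) and (b), $M/m\to\min\{\Psi(u_1),\Psi(u_2)\}$ in probability, where $u_1$ and $u_2$ are the smallest and largest fixed points of $U$.*

*Proof.* If $u_1<u_2$, then the restriction of $U$ to $[u_1,u_2]$, rescaled to $[0,1]$, is a map $T$ as in Lemma 2. So $\Psi$ is first non-decreasing and then non-increasing on this interval. ∎

These two fixed points are the quantities $\alpha^+$ and $1-\beta^+$ of [16].

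### B. Bounded loss on unbalanced cores

**Theorem 2.** *In case (a) or (b) of Theorem 1, suppose that $\sum_ie^{\epsilon k_i}=O(m)$ for some $\epsilon>0$. Then for every $c>0$,*
$$\lim_{K\to\infty}\limsup_{m\to\infty}\ \mathbb P\Big(|A_+-A_-|\ge cm,\ \ W+\min\{A_+,A_-\}-M>K\Big)=0.$$
*Thus, when the core is linearly unbalanced, $\nu-M$ is bounded in probability.*

*Proof.* We bound $\Omega_+$ on the event $\mathcal E=\{A_--A_+\ge cm\}$, which is determined at the first greedy step. Constants may depend on $c$ and on the moment bound.

A *round* consists of a greedy step and the GLRB that follows it. We process out-leaves before in-leaves. The *first part* of a round lasts until there are no saturated vertices and no out-leaves. In the *second part*, the out-side receives only random matches and the in-side only random deletions. So the second part creates no out-leaf, no saturated in-vertex and no out-waste.

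*Step 1: the cascade of out-leaves is subcritical.* Consider a limit path on $\mathcal E$, and let $A_\sigma(t)$ be the remaining capacity of side $\sigma$, divided by $m$. The difference $A_-(t)-A_+(t)$ is at least $c$ at $t_*$ and is zero at $1$. It changes only through waste. Hence there is an avalanche $(t_0,1)$ on which $\Lambda_->0$ and $\Lambda_+=0$, and $1-t_0\ge c$.

For $t\in[t_*,t_0]$, put $G_\sigma=H^\sigma_t/h$ and $T=\bar G_+\circ\bar G_-$. The mean of $B_{a,b}$ is $a/(a+b)$, so the mean of $G_\sigma$ is $A_\sigma(t)/h$. Therefore
$$\int_0^1(T(u)-u)\,dG_-(u)=\frac{A_+(t)-A_-(t)}h\le-c.$$
So $T(u)\le u-c$ for some $u\in(0,1)$. Lemma 2 gives
$$\lambda_+\mu_-=T'(0)\le\frac{T(u)(1-u)}{u(1-T(u))}\le1-c.$$
During the avalanche $p_-=0$ and $r_+=1$, so (4) and (10) show that $\lambda_+\mu_-$ stays constant.

By the moment bound, $\lambda_+$ and $\mu_-$ converge uniformly on $\{h\ge c/2\}$. Hence, for any fixed $\delta\in(0,c/2)$, the following hold on $\mathcal E$ outside an event of probability $o(1)$:

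- (i) $\lambda_+\mu_-\le1-c/2$ from the first greedy step until $N=\lfloor cm/2\rfloor$ edges remain.
- (ii) No greedy step is made while $\delta\le h\le3c/4$.

*Step 2: waste in the first parts.* Condition on the history at the start of a round with $h>3c/4$ and $\lambda_+\mu_-\le1-c/2$. Both factors are bounded. Put $\kappa=\lambda_++2\eta$, where $\eta>0$ is a constant small enough that $\kappa\mu_-\le1-2\eta$.

A step changes each type count by at most one, and the degree tails are uniformly small. So there is a constant $\eta'\in(0,c/8)$ such that $\lambda_+\le\kappa-\eta$ and $\kappa\mu_-\le1-\eta$ throughout the next $\eta'm$ steps. Define
$$Y=\#\{\text{half-edges at out-leaves}\}+\kappa\,\#\{\text{half-edges at saturated in-vertices}\}.$$

After the greedy step, first clear the saturated out-vertex, if there is one. This takes $O(\log m)$ steps, does not increase $Y$, and causes no out-waste. Let $Y_0$ be the resulting value, and let $Y_1,\dots,Y_\tau$ be the values during the rest of the first part.

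A step at an out-leaf changes $Y$ on average by $-1+\kappa\mu_-\le-\eta$. A step at a saturated in-vertex changes it on average by at most $-\kappa+\lambda_+\le-\eta$. Both $Y_0$ and the increments have uniformly bounded exponential moments of some positive order. For a small constant $\theta>0$, the process $\exp(\theta Y_l+\theta\eta l/2)$, stopped at $\tau$, is therefore a supermartingale. Thus
$$\mathbb E[e^{\theta Y_l};\tau>l]\le Ce^{-\theta\eta l/2}\qquad(l\le\eta'm/2).$$

The next step causes an out-waste with probability at most $2Y_l/(cm)$. So the expected out-waste in the round is $O(1/m)$, and $\tau>\eta'm/2$ has exponentially small probability. There are at most $m$ rounds. Hence the rounds considered here cause $O(1)$ out-wastes in expectation, and w.h.p. all their first parts last fewer than $cm/8$ steps.

*Step 3: the end of the process.* Condition on the history when $N$ edges remain. By (i), (ii) and Step 2, we may assume that the algorithm is in a second part and that $\lambda_+\mu_-\le1-c/2$. Let $J$ be the number of edges in the core at the end of this round. At most $J$ further out-wastes can occur, and by (ii) we may discard the event $J>\delta m$.

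An out-vertex of this core keeps its present value of $b$, so it has at least $b+1$ core edges. Likewise an in-vertex of the core has at least $a+1$ core edges. All these vertices are undecided at present.

Put $\lambda'=\lambda_++\eta$ and $\mu'=\mu_-+\eta$, with the constant $\eta$ small enough that $\lambda'\mu'\le1-c/4$. For small $\xi>0$, the moment bound gives
$$\sum_{i\in V_+\text{ undecided}}\ \sum_{l>b_i}\binom{a_i+b_i}l\xi^l\le\frac N2\lambda_+\xi^2+Cm\xi^3\le\frac N2\lambda'\xi^2.$$
Take $\xi=\sqrt{j/(N\lambda')}$, which is small for $1\le j\le\delta m$ if $\delta$ is small. The number of possible sets of $j$ out-half-edges of the core is then at most
$$\xi^{-j}e^{N\lambda'\xi^2/2}=(eN\lambda'/j)^{j/2}.$$
The same bound with $\mu'$ holds on the in-side. Two given $j$-sets are paired with each other with probability
$$\binom Nj^{-1}\le e\sqrt j\,\Big(\frac j{e(N-j)}\Big)^j.$$
So for sufficiently small $\delta$, and $1\le j\le\delta m$,
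$$\mathbb P(J=j)\le e\sqrt j\,\Big(\frac{N\sqrt{\lambda'\mu'}}{N-j}\Big)^j\le e\sqrt j\,(1-c/16)^j.$$
This bound is summable. Thus $\Omega_+$ is bounded in probability on $\mathcal E$.

For the opposite imbalance, exchange the two sides. The only asymmetry is in the value of $Y_0$ under (D). It comes from an out-vertex of minimum degree, and that degree is bounded while $h\ge c/2$. Now (1) completes the proof. ∎

In cuckoo hashing, each of $\lfloor\alpha n\rfloor$ keys chooses $k\ge2$ distinct random buckets among $n$ buckets of size $z$. Assume $(k,z)\ne(2,1)$. There are two thresholds $\alpha_{\rm core}<\alpha_{\rm load}$ with the following properties, each holding w.h.p. [6, 11, 12, 14, 22, 23].

- For $\alpha<\alpha_{\rm core}$, the $(z+1)$-core of the hypergraph of keys is empty.
- For $\alpha_{\rm core}<\alpha<\alpha_{\rm load}$, it has $\Theta(n)$ buckets, and its number of keys per bucket converges to a limit below $z$.
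- For $\alpha>\alpha_{\rm load}$, the keys cannot all be placed.

**Corollary 2.** *For fixed $\alpha<\alpha_{\rm load}$ with $\alpha\ne\alpha_{\rm core}$, the algorithm with either rule places all but $O_{\mathbb P}(1)$ keys.*

*Proof.* Take the keys as out-vertices and condition on the degrees. The limiting degree laws are regular and Poisson, and the moment bound holds w.h.p. Initially there are no out-leaves, so the first GLRB peels the hypergraph to its $(z+1)$-core without out-waste. Hence $W+A_+$ is the number of keys. The core is w.h.p. empty or satisfies $A_--A_+\ge cm$ for some $c>0$, and Theorem 2 applies. ∎

### C. Sharpness of the condition

**Theorem 3.** *Let $Q$ be an inadmissible law whose density $f$ is $C^2$ on $(0,1)$. There exist a residual law $Q_+$ of $Q$, an admissible law $Q_-$ of finite support, and $\epsilon>0$ with the following property. On configuration models that have these laws and no leaves, w.h.p.*
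$$\nu\le W+\min\{A_+,A_-\}-\epsilon m,\qquad\text{and under (E)}\quad M\le\nu-\epsilon m.$$

Admissible laws are closed under taking residuals. So Theorem 3 shows that no larger class of smooth laws with this closure property satisfies Theorem 1(a). The cores constructed in the proof are strictly stable under leaf removal.

*Proof.* *Step 1: the laws.* Choose $[p,r]\subset(0,1)$ on which $(f^{-1/2})''<0$. Let $Q_+$ be the corresponding residual law and $G_+$ its cavity function. Tangent lines now lie above $(G_+')^{-1/2}$, so the proof of Lemma 2 shows that $G_+$ has slope less than $1$ in logit coordinates.

Define a distribution function $R$ by $\operatorname{logit}R(u)=\operatorname{logit}u+\beta$, with $\beta$ chosen so that $\bar G_+\circ\bar R$ fixes $1/2$. This map lies above the identity on $(0,1/2)$ and below it on $(1/2,1)$. With $F_+=G_+$ and $F_-=R$ in (12), it follows that
$$\Psi(1/2)<\min\{\Psi(0),\Psi(1)\}.\tag{13}$$
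This inequality survives small uniform perturbations of $F_-$.

The function $(R')^{-1/2}$ is affine. For $j\ge2$, consider the probability density
$$g(u)\propto\big[R'(u)^{-1/2}+K(u^j+(1-u)^j)\big]^{-2}.$$
It satisfies $(g^{-1/2})''>0$ on $[0,1]$, and it tends to $R'$ in $L^1$ as $j\to\infty$. For large $j$, its values at $0$ and $1$ are at most $2/K^2$. Fix $K$ with $2K^{-2}\max G_+'<1$, and then fix a large $j$.

Let $Q_-$ give the type $(l+1,d+1-l)$ a weight proportional to $g(l/d)$, for $0\le l\le d$. The density of its cavity function $G_-$ is the normalized Bernstein polynomial of $g$ of degree $d$, which converges to $g$ in $C^2[0,1]$. For large $d$, the law $Q_-$ is therefore admissible, (13) holds, and $T=\bar G_+\circ\bar G_-$ satisfies $T'(0)<1$ and $T'(1)<1$.

Here $W=0$, $A_+/m\to\Psi(0)$ and $A_-/m\to\Psi(1)$. So (12) and (13) prove the first claim.

*Step 2: the start of the process.* Consider a limit path. We have $t_*=0$, and we apply Lemma 4 from time $0$. Then $p_\sigma$ and $1-r_\sigma$ are $O(t)$. Hence there are deterministic $t',\eta>0$ such that $\lambda_+\mu_-\le1-\eta$ and $\lambda_-\mu_+\le1-\eta$ on $[0,t']$. These two products are the end slopes of the current map $T$, so by (11) no avalanche starts in $[0,t']$.

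Thus $h=L_\sigma[G_\sigma(r_\sigma)-G_\sigma(p_\sigma)]$ on this interval. Differentiating, and using (7) and (9), gives
$$L_\sigma\frac d{dt}G_\sigma(r_\sigma)=\dot s-\dot x_{-\sigma}.\tag{14}$$
The left side equals $-\lambda_\sigma\dot y_\sigma$. By (6), $(1-\lambda_\sigma\mu_{-\sigma})\dot x_{-\sigma}=\dot s$. All the rates in (7) are therefore $O(\dot s)$, so $\dot s$ is bounded below by a positive constant.

*Step 3: the loss.* Let $\pi=x_++x_--s$ be the number of matched edges, divided by $m$. Put $\rho=h/(L_+L_-)$, so that $\dot\rho=\dot s/(L_+L_-)$ by (7). For $u\in[p_-,r_-]$ and $w\in[p_+,r_+]$, define
$$\Phi_t(u,w)=\pi+\int_{p_+}^w[G_+(r_+)-G_+(v)]\,dv-\int_{p_-}^u[G_-(v)-G_-(p_-)]\,dv+\rho\,(u-p_-)(r_+-w).$$
Write $\hat u=(u-p_-)/L_-$ and $\hat w=(w-p_+)/L_+$, and let $\hat G_\pm$ be the current cavity functions. By (4),
$$\frac{\Phi_t-\pi}h=\int_0^{\hat w}(1-\hat G_+)-\int_0^{\hat u}\hat G_-+\hat u(1-\hat w).$$
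This is strictly concave in $\hat u$. Its maximum is attained at $\hat G_-(\hat u)=1-\hat w$, and equals the value there of $\Psi$ for the remaining graph. Given the history, that graph is a configuration model. So (12) gives, along the subsequence,
$$M/m\le\max_u\Phi_{t'}(u,w)+o_{\mathbb P}(1)\quad\text{for each }w\in[p_+(t'),r_+(t')].$$

By Lemma 4 and (14), the time derivatives of the four terms of $\Phi_t$, with their signs, are
$$\dot x_++\dot x_--\dot s,\qquad\hat w(\dot s-\dot x_-)-\dot x_+,\qquad\hat u\dot y_+,\qquad\hat u(1-\hat w)\dot s-(1-\hat w)\dot x_--\hat u\dot y_+.$$
Their sum is
$$\partial_t\Phi_t(u,w)=-(1-\hat u)(1-\hat w)\,\dot s.$$

Let $u^*\in(0,1)$ minimize $\Psi$, and put $w^*=\bar G_-(u^*)$. Then $\Phi_0(\cdot,w^*)$ has its unique maximum at $u^*$, with value $\min\Psi$. Decrease $t'$ so that $w^*$, and a fixed neighbourhood of $u^*$, stay away from the ends of their intervals. On this neighbourhood, $\Phi_t(\cdot,w^*)$ drops by a positive constant by time $t'$. Elsewhere it starts below $\min\Psi$ by a positive constant and does not increase. The constants are the same for every limit path, which proves the second claim. ∎

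## V. Conclusion

For admissible ensembles, greedy steps and leaf removal only restrict each cavity function to a shrinking interval, apart from the minimum-degree selection, which preserves log-concavity. After the first greedy step, leaves therefore stay negligible in number until a single final avalanche, if there is one, and that avalanche wastes capacity on one side only. This proves the core-matching assumption of [16] for these ensembles, together with the asymptotic optimality of the local algorithm.

Several cases remain open. We do not cover the power-law ensembles of [16] in which the heavy-tailed side has capacity one or exponent below $3$. Theorem 3 does not settle them, since it passes to a residual law and uses variable capacities on the other side. For balanced cores we prove only an $o(m)$ bound on the loss. Finally, Corollary 2 concerns rules (E) and (D), and does not analyse the selection rule of [14].

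## Appendix A: GLRB is exact and independent of the order

Deleting an edge at a saturated vertex does not change $\nu$. Neither does lowering a capacity to the degree.

Now let $e=ij$ be an edge at a leaf $i$, where $j$ has positive capacity. Suppose that a maximum matching omits $e$. Then $i$ has spare capacity, so $j$ must be full. Replacing a matched edge at $j$ by $e$ gives a maximum matching that contains $e$. Hence matching $e$ lowers the optimum of the remaining graph by exactly one.

For the second claim of Lemma 1, call a vertex *decided* if it is saturated or a leaf. A *move* removes an edge with a decided end. Decided ends keep their kind until they become isolated. An undecided end loses a unit of $a$ if the other end is a leaf, and a unit of $b$ if the other end is saturated. Every GLRB step is a move, and the cores are exactly the states with no move.

If two different moves are available, each remains available after the other. They can interact only through a common undecided end, say of type $(a,b)$. If their decided ends have the same kind, the two orders have the same effect on it. Otherwise both orders give the type $(a-1,b-1)$. So available moves commute. Since every sequence of moves terminates, induction on the number of edges shows that the final state is unique. ∎

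## Appendix B: Derivation of the limit equations

We prove Lemma 3. Each of $n^\sigma_{a,b},x_\sigma,y_\sigma,\omega_\sigma,s,s_k$ changes by $O(1/m)$ in a step. After linear interpolation, these processes and $t_*$ are jointly tight in the product of the uniform topologies. Skorokhod's theorem gives almost sure convergence along subsequences, with Lipschitz limits.

Convergence of the type laws implies that $k_{\max}=o(m)$. It also implies that vertices of initial degree above $K$ carry at most $(\epsilon_K+o(1))m$ half-edges, where $\epsilon_K\to0$. A match saturates at most two vertices, a deletion saturates none, and saturated vertices are cleared first. So at most $2k_{\max}=o(m)$ half-edges belong to saturated vertices at any time.

It follows that $\Lambda_\sigma$ converges uniformly to $h-H_t^\sigma(1)$, and that the remaining capacities converge uniformly too. Greedy steps occur only when there are no leaves. This gives the claims about $\Lambda_\pm(t_*)$ and $s$. Equation (7), and its version for (D), simply count the steps.

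Now restrict to $h\ge\delta>0$. The kind of each step is determined by the preceding history. A random match or deletion hits a vertex of type $(a,b)$ with probability $(a+b)n^\sigma_{a,b}/h$, and hits a leaf with probability $\Lambda_\sigma/h$. So the type counts and the wastes differ from the integrated right sides of their equations by martingales with increments $O(1/m)$. These martingales vanish uniformly in probability, by Doob's inequality. The integrands converge uniformly, and so do the monotone integrators $x_\sigma,y_\sigma$. The integrals therefore converge. This proves (5) and the equation for $\omega_\sigma$. A step (D) at degree $k$ also removes one vertex of type $(1,k-1)$, which gives the extra term.

A random match at type $(1,b)$ leaves $b$ half-edges at a saturated vertex. Each of them later starts a random deletion on the other side, unless it is first hit as a partner. Such a hit has probability at most $2k_{\max}/(\delta m)=o(1)$ per step, so these exceptions number $o_{\mathbb P}(m)$. Only $o(m)$ such half-edges are waiting at any time.

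For $b<K$ we use the martingale argument above. The values $b\ge K$ contribute at most $(\epsilon_K+o(1))m$ half-edges in total. Letting $K\to\infty$ gives the first equation of (6) by monotone convergence. A step (D) at degree $k$ contributes $k-1$ further deletions, which are handled with the same truncation. ∎

## Appendix C: Log-concave laws

We use Hoggar's theorem [24]. If $(q_l)$ is log-concave and $\alpha,\beta\ge0$, then the coefficients of $\sum_lq_l(\alpha+\beta v)^l$, as a series in $v$, are log-concave. The case of infinite sequences follows by truncation.

*Proof of Proposition 1.* For part 1, we may assume $f\not\equiv0$. Put
$$c_j(u)=\sum_{k>z}Q(z,k-z)\binom{k-1}j(1-u)^{k-1-j}.$$
Then $f=zu^{z-1}c_z$ and $c_j'=-(j+1)c_{j+1}$. Hoggar's theorem gives $c_zc_{z+2}\le c_{z+1}^2$. With $X=-uc_z'/c_z$, this becomes $u^2(\log c_z)''\le X^2/(z+1)$. Therefore
$$u^2SF\le-(z-1)+\frac{X^2}{z+1}-\frac{(z-1-X)^2}2=-\frac{(z-1)(X-z-1)^2}{2(z+1)}\le0.$$

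In parts 2 and 3 we show that $f$ is log-concave, which implies that $f^{-1/2}$ is convex.

For part 2, let $c$ be the mean degree and $P$ the capacity law. Then $f(u)=ce^{-cu}\psi(cu)$, where $\psi(v)=\sum_{j\ge0}P(j+1)v^j/j!$. For fixed $v$, the sequence $\psi^{(l)}(v)=\sum_jP(j+l+1)v^j/j!$ is part of a convolution of log-concave sequences. Hence $\psi\psi''\le(\psi')^2$.

For part 3, size-biasing the mixing law and rescaling give
$$f(u)\propto u^{z-1}\int_1^\infty w^{z+1-\gamma}e^{-w_0uw}\,dw\ \propto\ u^{\gamma-3}\int_{w_0u}^\infty w^{z+1-\gamma}e^{-w}\,dw.$$
If $3\le\gamma\le z+1$, both factors in the last expression are log-concave.

If $\gamma>z+1$, let $X$ have density proportional to $w^{z+1-\gamma}e^{-w_0uw}$ on $[1,\infty)$. Its hazard rate is at least $w_0u$. So $X$ is a $1$-Lipschitz function of an exponential variable of that rate, and $\operatorname{Var}X\le(w_0u)^{-2}$. For $z\ge2$ we get
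$$(\log f)''=-\frac{z-1}{u^2}+w_0^2\operatorname{Var}X\le0.\qquad∎$$

*Proof of Lemma 5.* Put $q_k=kn^+_{1,k-1}$ for $k\ge2$. By Lemma 3,
$$h\dot q_k=-k\dot x_+q_k+k\dot y_+(q_{k+1}-q_k)-hk\dot s_k.$$
A summable log-concave sequence has geometrically decaying tails. Since degrees only decrease, the tails of $q(t)$ decay geometrically, uniformly in $t$. Also $\sum_kks_k(1)\le1$. So on compact subintervals of $[0,1)$, the $\ell^1$-valued function $q$ is the integral of an integrable function. It is therefore absolutely continuous and almost everywhere differentiable in $\ell^1$.

Let $\mathcal C\subset\ell^1$ be the closed cone of non-negative log-concave sequences, and put $\Delta(t)=\operatorname{dist}(q(t),\mathcal C)$. If $q(t)=0$, then $q$ stays zero. Otherwise take a time $t>0$ at which all the derivatives exist, and let $j$ be the least index with $q_j(t)>0$. The minimum-degree rule gives $\dot s_k(t)=0$ for $k>j$. Non-negativity gives $\dot q_k(t)=0$ for $k<j$.

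For small $\epsilon>0$, put $p=\epsilon\dot x_+/h$, $r=1-\epsilon\dot y_+/h$ and $L=r-p$. Define
$$(R_\epsilon q)_k=L^k\sum_{l\ge k}\binom{l-1}{k-1}(1-r)^{l-k}q_l.$$
Let $D_\epsilon$ set the entries below $j$ to zero, multiply entry $j$ by $1-\epsilon j\dot s_j(t)/q_j(t)$, and leave the other entries unchanged. Comparing derivatives gives
$$q(t+\epsilon)=D_\epsilon R_\epsilon q(t)+o(\epsilon)\quad\text{in }\ell^1.$$

Both operators are linear contractions of $\ell^1$. The operator $R_\epsilon$ preserves $\mathcal C$ by Hoggar's theorem. The operator $D_\epsilon$ preserves $\mathcal C$ because it multiplies by a log-concave sequence. Hence $\Delta(t+\epsilon)\le\Delta(t)+o(\epsilon)$. Since $\Delta$ is locally absolutely continuous and $\Delta(0)=0$, it vanishes identically. ∎
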